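# A Sharp Logarithmic Law for Per-axis Fixed-time Integral Sliding Mode Control under Inertia Mismatch

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper determines how the worst-case reaching time of a per-axis fixed-time integral sliding mode controller depends on the number of axes $N$. Sun et al. bound this time by a power of $N$ when the inertia is known. Here the inertia may have a relative error $\delta$ in the spectral norm. The gains are independent of $N$, and the lumped disturbance is bounded in the Euclidean norm and dominated by the switching gain. Firstly, the power of $N$ is replaced by $\ln N$. Then, for fixed $\delta>0$ and time-varying mismatch, the worst-case reaching time is shown to be $\ln N/\lambda_*+O(1)$, where $\lambda_*$ is the critical parameter of a scalar differential equation. Furthermore, a constant symmetric mismatch already forces logarithmic growth. As $\delta\to0$ the worst case becomes a staircase, which rises by one single-axis settling time at each of the scales $N\approx\delta^{-2},\delta^{-4},\dots$ Finally, a per-axis controller with tracking time $O(\ln N)$ is designed. Under time-varying mismatch, this order is optimal among identical time-invariant axis controllers that satisfy a mild pulse-response condition.

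## 1 Introduction

Admittance control lets a robot comply with a human partner by turning the contact force into a reference trajectory. An inner loop must follow this reference and recover quickly after an impact. In tasks such as co-carrying, it must do so without an exact model of the moving inertia.

Integral sliding mode control (ISMC) [2] and fixed-time stabilization [3] are natural tools for this loop. In the work of Sun et al. [1], the two are combined, and the same scalar reaching law is applied to each of the $N$ axes. With gains $k_3,k_4>0$ and exponents $0<p<1<q$, their bound on the reaching time is

$$
T_{r1}\le \frac{2^{(1-p)/2}}{k_3(1-p)}+\frac{(N/2)^{(q-1)/2}}{k_4(q-1)}. \tag{1}
$$

If the inertia is known, as in [1], the axes decouple and the factor in $N$ can simply be dropped. Any error in the inertia can couple them again. The question is how much dependence on $N$ is then unavoidable.

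In the work of Zuo and Tie [4], the power-sum inequalities behind (1) are used for multi-agent systems, where they also produce a power of $N$. In the work of Aldana-López et al. [5], the least upper bound on the settling time is computed for a class of scalar laws. In the work of Sánchez-Torres et al. [6], dimension-free times are obtained with laws that use the norm of the whole state. In the work of Abdel Aal et al. [7], dimension-free lower bounds on arrival times are derived from a limit on the speed of the state. In the work of Hsu et al. [8], matrix conditions are given under which coupled per-axis relays produce a sliding mode.

To our knowledge, the worst-case growth in $N$ for coupled per-axis fixed-time laws has not been determined. This paper determines it. The contributions are as follows:

1. Compared to [1,4], the power of $N$ is replaced by $\ln N$, and an inertia mismatch is allowed (Theorem 1). The switching gain must dominate the mismatch and a Euclidean bound on the lumped disturbance.
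2. Compared to the scalar and dimension-free results [5–7], a matching lower bound in $N$ is proved under the same assumptions. For time-varying mismatch, the coefficient of $\ln N$ is found exactly (Theorem 2). For small mismatch the worst case is a staircase, and constant symmetric matrices attain its steps (Theorem 3).
3. For the complete tracking loop, a per-axis ISMC with settling time $O(\ln N)$ is given. Under time-varying mismatch, no identical time-invariant axis controllers satisfying Assumption 3 have a smaller order (Theorem 4).

Three classical ideas are used: separable Lyapunov functions of Persidskii type [8], the Hamilton–Jacobi description of $L_2$ gains [9], and the superposition of time-shifted signals to produce a worst-case uncertainty [10].

Section 2 states the problem and proves three lemmas. Section 3 contains the theorems. Section 4 evaluates the bounds for the gains of [1], and Section 5 concludes.

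## 2 Problem formulation and preliminaries

### 2.1 Problem Formulation

Write $[x]^a=|x|^a\operatorname{sign}x$, and let $\|\cdot\|$ denote the Euclidean or spectral norm. The Cartesian model of the robot is

$$
M_x\ddot x+C_x\dot x+G_x+F_x=f_c+f_e,\qquad x\in\mathbb R^N,
$$

with friction $F_x$, control force $f_c$ and human force $f_e$. Let $x_r$ be the admittance reference and $e=x-x_r$. Given an inertia estimate $\hat M_x$, apply $f_c=\hat M_x(\ddot x_r+u)+C_x\dot x+G_x$. Then

$$
\ddot e=(I+\Delta)u+\Psi, \tag{2}
$$

where $\Delta=M_x^{-1}\hat M_x-I$ and $\Psi=M_x^{-1}(f_e-F_x)+\Delta\ddot x_r$.

Let $u=u_0-v$, where $u_0$ is the nominal control. The first integral sliding variable of [1] simplifies to $\sigma=\dot e-\nu$ with $\dot\nu=u_0$. Its compensating law is

$$
v_i=\phi(|\sigma_i|)\operatorname{sign}\sigma_i,\qquad \phi(x)=k_0+k_3x^p+k_4x^q,\qquad k_0=\rho+\varepsilon, \tag{3}
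$$

with $\rho\ge0$ and $\varepsilon>0$. Inserting (3) into (2), we have the reaching dynamics

$$
\dot\sigma=-(I+\Delta(t))v+d(t), \tag{4}
$$

where $d=\Psi+\Delta u_0$ is the lumped disturbance. Solutions are locally absolutely continuous, and $\operatorname{sign}0$ may take any value in $[-1,1]$ [11]. Differential relations hold almost everywhere. All gains and exponents are independent of $N$.

***Assumption 1***: $\Delta(t)$ is measurable and $\|\Delta(t)\|\le\delta<1$.

This is the usual hypothesis of robust inverse dynamics [12]. Worst cases are taken over this class, rather than over the inertias of one particular linkage.

***Assumption 2***: $d(t)$ is measurable, $\|d(t)\|\le\rho$, and $\kappa:=1-\delta-\rho/k_0>0$.

Assumption 2 is used in Theorems 1–3. Theorem 4 bounds only $\Psi$ and treats the term $\Delta u_0$ explicitly.

**Remark 1.** ISMC is initialized with $\sigma=0$. The bound (1), like those below, concerns arbitrary $\sigma(0)$. It therefore measures the recovery after an event, such as an impact, that has moved the state off the surface.

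**Remark 2.** The componentwise bound $|d_i|\le\rho$ would not suffice. Take $d_1=0$, and $\sigma_i=0$, $v_i=d_i=\rho$ for $i\ge2$. Let the only nonzero entries of $\Delta$ be $\Delta_{1i}=-\delta/\sqrt{N-1}$ for $i\ge2$. Then (4) has an equilibrium with $\sigma_1>0$ whenever $\delta\rho\sqrt{N-1}>k_0$.

### 2.2 Preliminaries

***Definition 1***: The worst-case reaching time $T(N,\delta)$ is the supremum of the times $t$ with $\sigma(t)\ne0$, over all admissible $\Delta,d$ and all solutions of (4) starting at time $0$. The time $T_c(N,\delta)\le T(N,\delta)$ is defined in the same way, with $\Delta$ constant and symmetric and $d$ constant.

For $r\in\{0,\rho\}$ let

$$
\Theta_r(x)=\int_0^x\frac{ds}{\phi(s)-r},\qquad T_r=\Theta_r(\infty)<\infty .
$$

Thus $T_0$ and $T_\rho$ are the worst-case times of one axis without and with disturbance, and $T(N,0)=T_\rho$. Also let

$$
U(x)=\int_0^{|x|}\phi(s)\,ds,\qquad V=\sum_{i=1}^N U(\sigma_i),\qquad F(U(x))=\phi(|x|)^2 .
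$$

The function $F$ is increasing, and substitution gives $\int_0^\infty dy/F(y)=T_0$. The first lemma replaces the two power-sum inequalities used in [1].

***Lemma 1***: The ratio $y/F(y)$ has a unique maximizer $y_*>0$. Let $\tau$ be its maximum. If $\sigma\ne0$, then $\|v\|^2\ge F_N(V)$, where

$$
F_N(y)=\begin{cases}F(y),&0<y\le y_*,\\ y/\tau,&y_*\le y\le Ny_*,\\ NF(y/N),&y\ge Ny_*.\end{cases}
$$

***Proof***. We have $F'(U(x))=2\phi'(x)$ for $x>0$, and $\phi'$ first decreases and then increases. Hence $F$ is first concave and then convex. The function $yF'-F$ has derivative $yF''$, so it starts at $-k_0^2$, decreases, and then increases. It becomes positive because $F(y)/y\to\infty$ as $y\to\infty$. It therefore has exactly one zero $y_*$, which lies in the convex part, and $F(y)/y$ decreases on $(0,y_*]$ and increases afterwards.

Put $y_i=U(\sigma_i)$. If $V\le y_*$, then $v_i^2\ge y_iF(V)/V$, and summation gives the first case. For the other cases, let $\hat F$ equal $y/\tau$ on $[0,y_*]$ and $F$ afterwards. This function is convex and $v_i^2\ge\hat F(y_i)$. Jensen's inequality gives $\|v\|^2\ge N\hat F(V/N)$. ∎

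Each component of (4) is a solution of

$$
\dot x=-v+w,\qquad v=\phi(|x|)\operatorname{sign}x, \tag{5}
$$

where $w$ is the corresponding component of $d-\Delta v$. Since $\dot x=0$ almost everywhere on $\{x=0\}$, we have $\frac{d}{dt}U(x)=v\dot x$. The second lemma says that after a time longer than $T_0$, the state of an axis is bounded by its input alone.

***Lemma 2***: Let $\eta>0$ and $L=T_0+\eta$. There is $C_\eta$ such that every solution of (5) satisfies

$$
U(x(L))\le C_\eta\int_0^L w^2dt .
$$

***Proof***. Let $J=\int_0^Lw^2dt$. We have $\frac{d}{dt}U(x)=v(w-v)\le\frac12(w^2-v^2)$. If $x$ vanishes somewhere in $[0,L]$, this gives $U(x(L))\le J/2$.

Otherwise $\frac{d}{dt}\Theta_0(|x|)\le-1+|w|/k_0$. Integration and the Cauchy–Schwarz inequality give $J\ge k_0^2\eta^2/L$. The function $y(t)=U(x(t))-\frac12\int_0^tw^2$ is nonincreasing and obeys $\dot y\le-F(y)/2$ while it is positive. Hence $y(L)\le B$ for any $B>0$ with $2\int_B^\infty dy/F\le T_0$. Therefore

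$$
U(x(L))\le B+\frac J2\le\Big(\frac{BL}{k_0^2\eta^2}+\frac12\Big)J. \qquad ∎
$$

The third lemma converts a weighted integral inequality for one axis into a pointwise inequality for many axes.

***Lemma 3***: Let $g:\mathbb R\to\mathbb R$ have finite total variation $\operatorname{Var}g$ and vanish on $(0,\infty)$. Let $\lambda>0$ and $t_i=\lambda^{-1}\ln(N/i)$. For every $t\ge0$,

$$
\sum_{i=1}^Ng(t-t_i)\ \ge\ \lambda Ne^{-\lambda t}\int_{-\infty}^0g(s)e^{\lambda s}ds-\operatorname{Var}g .
$$

***Proof***. Put $n=Ne^{-\lambda t}\le N$ and $h(s)=g(\lambda^{-1}\ln s)$. Since $h$ vanishes beyond $1$, the left side equals $\sum_{i\ge1}h(i/n)$. The $i$th term differs from $n\int_{(i-1)/n}^{i/n}h$ by at most the variation of $h$ on that interval. Sum over $i$ and substitute $s=e^{\lambda r}$. ∎

## 3 Control design and settling time analysis

### 3.1 A Logarithmic Upper Bound

If $\sigma\ne0$, then $\|v\|\ge k_0$. Differentiating $V$ along (4) and using Assumptions 1 and 2, we have

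$$
\dot V=v^T\dot\sigma\le-(1-\delta)\|v\|^2+\rho\|v\|\le-\kappa\|v\|^2 . \tag{6}
$$

Thus $V$ is nonincreasing, solutions exist for all positive times, and $\sigma$ stays at zero once it arrives there.

***Theorem 1***. Under Assumptions 1 and 2, for every $N\ge1$,

$$
T(N,\delta)\le\frac{T_0+\tau\ln N}{\kappa}. \tag{7}
$$

***Proof***. By (6) and Lemma 1, $\dot V\le-\kappa F_N(V)$ while $V>0$. The three ranges of $F_N$ give

$$
\int_0^\infty\frac{dy}{F_N(y)}=\int_0^{y_*}\frac{dy}{F(y)}+\tau\ln N+\int_{y_*}^\infty\frac{dy}{F(y)}=T_0+\tau\ln N. \qquad ∎
$$

### 3.2 The Exact Growth Rate

Fix $0<\delta<1$. For $\lambda\ge0$ consider the following scalar problem on $x\ge0$:

$$
W'=\phi-\sqrt D,\qquad D=(1-\delta^2)\phi^2-2\lambda W,\qquad W(0)=0. \tag{8}
$$

Let $\mathcal S$ be the set of $\lambda$ for which (8) has a solution on $[0,\infty)$ with $D>0$, and define

$$
\lambda_*=\lambda_*(\delta)=\sup\mathcal S .
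$$

With $c_\delta=1-\sqrt{1-\delta^2}$, every solution satisfies

$$
c_\delta U\le W\le U. \tag{9}
$$

We first describe the critical solution. The set $\mathcal S$ contains $0$. By the comparison principle, $W$ increases with $\lambda$, so $\mathcal S$ is an interval. It is bounded, by the left inequality in (9). The right inequality and $U/\phi^2\to0$ show that $D>0$ holds automatically for large $x$, uniformly for bounded $\lambda$. Continuous dependence on the remaining compact interval shows that $\mathcal S$ is relatively open. Hence $\mathcal S=[0,\lambda_*)$ with $0<\lambda_*<\infty$.

Letting $\lambda\uparrow\lambda_*$ in the integral form of (8), we obtain a global solution with $D\ge0$ at $\lambda=\lambda_*$. From now on, $W$ and $D$ refer to this solution. Since $\lambda_*\notin\mathcal S$, the function $D$ has a first zero $x_1>0$.

Squaring (8) gives $W'^2-2W'\phi+\delta^2\phi^2+2\lambda_*W=0$. Along (5) with $x>0$, we therefore have

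$$
\frac{d}{dt}W(x)+\lambda_*W(x)=\frac12\big(w^2-\delta^2v^2\big)-\frac12\big(w-W'(x)\big)^2. \tag{10}
$$

This identity yields both the upper and the lower bound.

***Theorem 2***. Let Assumptions 1 and 2 hold with $\delta>0$. There is a constant $C$, independent of $N$, such that

$$
\left|T(N,\delta)-\frac{\ln N}{\lambda_*(\delta)}\right|\le C\qquad\text{for all }N\ge1 .
$$

The lower bound holds even with $d=0$.

***Proof***. i. *Upper bound.* Let $Z=\sum_iW(|\sigma_i|)$ and $w=d-\Delta v$. Drop the last term of (10). The resulting inequality holds for $W(|x|)$ on $\{x<0\}$ by symmetry. It also holds on $\{x=0\}$, where the scalar input equals $v$ almost everywhere. Summing over the axes, we have, while $\sigma\ne0$,

$$
\dot Z+\lambda_*Z\le\tfrac12\big(\|w\|^2-\delta^2\|v\|^2\big)\le\delta\rho\|v\|+\tfrac12\rho^2\le2\rho\|v\|.
$$

Since $V\le\tau\|v\|^2$, inequality (6) gives $\frac{d}{dt}\sqrt V\le-\kappa\|v\|/(2\sqrt\tau)$. Choose $A$ with $A\kappa/(2\sqrt\tau)=2\rho+1/k_0$, and put $Q=Z+A\sqrt V$. Then

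$$
\dot Q\le-\lambda_*Z-1 .
$$

Let $B=A/\sqrt{c_\delta}$ and define $Y\ge0$ by $Q=Y+B\sqrt Y$. By (9), $Q\le Z+B\sqrt Z$, so $Y\le Z$. From a state with $Y=Y_0$, the remaining time is therefore at most

$$
\int_0^{Y_0}\frac{1+B/(2\sqrt Y)}{1+\lambda_*Y}\,dY\le\frac{\ln(1+\lambda_*Y_0)}{\lambda_*}+\frac{\pi B}{2\sqrt{\lambda_*}}.
$$

By the proof of Theorem 1, $V\le Ny_*$ at time $T_0/\kappa$. At that time $Y_0\le Q\le Ny_*+A\sqrt{Ny_*}$, which proves the upper bound.

ii. *An extremal axis.* For $t\le0$ define $x(t)\in[0,x_1]$ by

$$
-t=\int_0^{x(t)}\frac{ds}{\sqrt{D(s)}} .
$$

If the integral converges at $x_1$, set $x(t)=x_1$ for all earlier times. Put $v=\phi(x)$ and $w=W'(x)$ for $t<0$, and $x=v=w=0$ for $t\ge0$. By (8), this is a solution of (5).

Let $g=\delta^2v^2-w^2$. Multiplying (10) by $e^{\lambda_*t}$ and integrating, we have

$$
\int_{-\infty}^0g(t)e^{\lambda_*t}dt=0. \tag{11}
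$$

As $t\to-\infty$, $g$ tends to $-(1-\delta^2)\phi(x_1)^2$. Choose $g_0>0$ and $t_*>\lambda_*^{-1}\ln2$ such that $g\le-g_0$ on $(-\infty,-t_*]$.

The function $g$ has finite variation. Indeed, on $(0,x_1)$,

$$
\big(\sqrt D-\lambda_*x\big)'=\frac{\phi\,\big((1-\delta^2)\phi'-\lambda_*\big)}{\sqrt D},
$$

and the right side changes sign at most twice. So the bounded function $\sqrt D$ has finite variation, and hence so does $W'$. Finally, $x(t)$ is monotone.

iii. *Lower bound.* Fix an integer $i_0\ge1$ with $i_0g_0\ge\operatorname{Var}g$. Take $t_i$ from Lemma 3 with $\lambda=\lambda_*$, and let $N$ be so large that $\bar t=t_{i_0}-t_*>0$. Keep the axes $i\le i_0$ at rest. For $i>i_0$ put

$$
(\sigma_i,v_i,w_i)(t)=(x,v,w)(t-t_i).
$$

For $0\le t\le\bar t$ and $i\le i_0$ we have $g(t-t_i)\le-g_0$. By Lemma 3 and (11), the vectors $v$ and $w$ satisfy

$$
\delta^2\|v\|^2-\|w\|^2=\sum_{i=i_0+1}^Ng(t-t_i)\ge-\operatorname{Var}g+i_0g_0\ge0 .
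$$

Thus $\Delta=-wv^T/\|v\|^2$, taken as zero if $v=0$, satisfies Assumption 1. With this matrix, $\sigma$ solves (4) on $[0,\bar t]$ with $d=0$. Moreover,

$$
\bar t-t_{i_0+1}\le\lambda_*^{-1}\ln2-t_*<0,
$$

so $\sigma_{i_0+1}(\bar t)>0$. Hence $T(N,\delta)\ge\lambda_*^{-1}\ln(N/i_0)-t_*$. The finitely many remaining values of $N$ are covered by enlarging $C$. ∎

**Remark 3.** In this solution the axes wait near the level $x_1$ and are released one after another. The mismatch redirects the braking effort of the released axes so that it holds the others in place.

**Remark 4.** The number $\lambda_*$ depends only on $\phi$ and $\delta$. Theorems 1 and 2 with $\rho=0$ give the left inequality below, and (9) with $D\ge0$ gives the right one:

$$
\frac{1-\delta}{\tau}\le\lambda_*\le\frac{1-\delta^2}{2\tau c_\delta}.
$$

The ratio of the two sides tends to one as $\delta\to1$. For $\rho=0$, the coefficient of $\ln N$ in (7) is thus asymptotically exact in this limit.

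### 3.3 Constant Inertia and the Staircase

The mismatch in Theorem 2 varies with time. We now show that the logarithm does not depend on this freedom.

Fix $X>0$ and an integer $j\ge0$, and let

$$
R=\left\lceil\Big(\frac{2\phi(X)}{\delta k_0}\Big)^2\right\rceil .
$$

Suppose that $N\ge1+R+\dots+R^j$. Form disjoint groups of axes of sizes $1,R,\dots,R^j$, and leave the other axes at rest. Let $b_l$ be the indicator vector of group $l$, normalized to unit length. Set

$$
\Delta=-\frac\delta2\sum_{l=0}^{j-1}\big(b_lb_{l+1}^T+b_{l+1}b_l^T\big),\qquad d=\rho b_0. \tag{12}
$$

The vectors $b_l$ are orthonormal, so $\|\Delta\|\le\delta$. This mismatch arises from $\hat M_x=I$ and the constant positive definite inertia $M_x=(I+\Delta)^{-1}$.

When all axes of group $l$ share the values $x_l$ and $v_l$, equation (4) becomes

$$
\dot x_l=-v_l+\frac{\delta\sqrt R}{2}\,v_{l+1}+\frac{\delta}{2\sqrt R}\,v_{l-1}+\rho\,\mathbf 1_{l=0},\qquad v_{-1}=v_{j+1}=0. \tag{13}
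$$

Start from $x_l(0)=X$ for all $l$. There is a solution with all $x_l,v_l\ge0$. To see this, modify the law so that $v_l=0$ for $x_l<0$ and $v_l\in[0,k_0]$ for $x_l=0$. The modified inclusion is upper semicontinuous with compact convex values, so it has a solution [11]. Since $\dot x_l\ge0$ wherever $x_l<0$, this solution remains nonnegative. It therefore solves (13), and it is global by (6).

Let $z_l$ be the first zero of $x_l$, and put $z_{j+1}=0$. Before $z_{l+1}$ we have $v_{l+1}\ge k_0$, so $\dot x_l\ge\phi(X)-\phi(x_l)$, and $x_l$ stays at or above $X$. Afterwards $\dot x_l\ge-\phi(x_l)+\rho\,\mathbf 1_{l=0}$. It follows that $z_l\ge z_{l+1}+\Theta_0(X)$ for $l\ge1$, and that $z_0\ge z_1+\Theta_\rho(X)$. Therefore

$$
T_c(N,\delta)\ge\Theta_\rho(X)+j\,\Theta_0(X). \tag{14}
$$

***Theorem 3***. Let Assumptions 1 and 2 hold with $\delta>0$. For every $\eta\in(0,T_0)$ there is $C>1$, independent of $N$, $\delta$ and $j$, such that for all integers $j\ge0$,

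$$
N\ge(C/\delta^2)^j\quad\Longrightarrow\quad T_c(N,\delta)\ge T_\rho+jT_0-(j+1)\eta, \tag{15}
$$

$$
N\le(C\delta^2)^{-(j+1)}\quad\Longrightarrow\quad T(N,\delta)\le T_\rho+jT_0+(j+2)\eta. \tag{16}
$$

In particular, $T_c(N,\delta)$ has order $\ln N$ for every fixed admissible $\delta>0$. If instead $j$ is fixed, $N\delta^{2j}\to\infty$ and $N\delta^{2j+2}\to0$, then both $T$ and $T_c$ converge to $T_\rho+jT_0$.

***Proof***. i. Choose $X$ with $\Theta_0(X)\ge T_0-\eta$ and $\Theta_\rho(X)\ge T_\rho-\eta$. For $C\ge6\phi(X)^2/k_0^2$ we have

$$
1+R+\dots+R^j\le(1+R)^j\le(C/\delta^2)^j .
$$

Hence (15) follows from (14).

ii. The hypothesis of (16) implies $C\delta^2\le1$. By taking $C$ large, we may therefore assume $\kappa\ge\varepsilon/(2k_0)$. Put $L=T_0+\eta$. We claim that some $A\ge1$, depending only on $\eta$ and the parameters in (3), has the following properties along every solution:

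- (a) $V(\eta)\le AN$.
- (b) $V(t+L)\le A\big(\delta^2V(t)+1\big)$.
- (c) If $A\delta^2V(t)\le1$, then $\sigma(t+T_\rho+\eta)=0$.

Property (a) follows from $\dot V\le-\kappa F_N(V)$ once $A\ge y_*$ and $\int_A^\infty dy/F<\kappa\eta$.

For (b), we may assume $\sigma(t+L)\ne0$. Then (6) gives $\int_t^{t+L}\|v\|^2\le V(t)/\kappa$. Summing Lemma 2 over the axes, we have

$$
V(t+L)\le C_\eta\int_t^{t+L}\|d-\Delta v\|^2\le2C_\eta\Big(\frac{\delta^2V(t)}{\kappa}+\rho^2L\Big).
$$

For (c), let $m=\max_i|\sigma_i|$. While $m>0$ we have $\dot m\le-\phi(m)+\rho+\delta\|v\|$, and hence

$$
\frac{d}{dt}\Theta_\rho(m)\le-1+\frac{\delta\|v\|}{\varepsilon}.
$$

Suppose that $\sigma(t+T_\rho+\eta)\ne0$. Integration, the Cauchy–Schwarz inequality and (6) give

$$
\delta^2V(t)\ge\frac{\kappa\varepsilon^2\eta^2}{T_\rho+\eta}.
$$

This contradicts $A\delta^2V(t)\le1$ when $A$ is large, which proves the claim.

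Now take $C\ge4A^2$, so that $A\delta^2\le1/2$. By (a) and (b),

$$
V(\eta+jL)\le A(A\delta^2)^jN+2A .
$$

Under the hypothesis of (16), it follows that

$$
A\delta^2V(\eta+jL)\le A(A\delta^2)^{j+1}N+2A^2\delta^2\le\tfrac14+\tfrac12 .
$$

Property (c) now gives (16). ∎

**Remark 5.** Let $\delta=N^{-\theta}$, where $\theta>0$ and $1/(2\theta)$ is not an integer. The worst-case time then tends to $T_\rho+\lfloor1/(2\theta)\rfloor T_0$. By (15), a dimension-free reaching time requires the model error to decay at least like a power of $N$.

**Remark 6.** Letting $N\to\infty$ in (15) and (16), and using Theorem 2, gives

$$
\lambda_*(\delta)\sim\frac{2\ln(1/\delta)}{T_0}\qquad(\delta\to0).
$$

Constant symmetric mismatch is therefore asymptotically as harmful as time-varying mismatch. For small errors, halving the coefficient of $\ln N$ requires roughly squaring $\delta$.

### 3.4 Design of the Nominal Controller and the Tracking Time

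We return to (2) and drop Assumption 2. The *tracking time* is defined as in Definition 1, with $e$ in place of $\sigma$. The supremum is over Assumption 1, measurable $\Psi$ with $\|\Psi\|\le\rho$, and all initial states of the robot and the controller.

Let $q\ge4/3$, which includes the value $5/3$ used in [1]. With $v_i$ as in (3), the controller on each axis is designed as

$$
\begin{aligned}
&u_i=u_0(e_i,\nu_i)-Kv_i,\qquad\dot\nu_i=u_0(e_i,\nu_i),\qquad\sigma_i=\dot e_i-\nu_i,\\
&u_0(e,\nu)=-[e]^{1/2}-[e]^2-[\nu]^{2/3}-[\nu]^{4/3}.
\end{aligned} \tag{17}
$$

The nominal field $f=(\nu,u_0)$ is homogeneous in the bi-limit. It has weights $(4,3)$ and degree $-1$ at zero, and weights $(2,3)$ and degree $1$ at infinity. This field and its two limit fields are damped oscillators. They are globally asymptotically stable by the energy function and the invariance principle.

Theorem 2.20 of Andrieu et al. [13] applies to such a field, with any two degrees that exceed the respective largest weights. It gives a positive definite, proper $C^1$ function $P$ with two properties. Each partial derivative of $P$ is homogeneous in the bi-limit, with the chosen degrees reduced by the weights of that variable. Also, $\Lambda=-\nabla P\cdot f$ and both its homogeneous approximations are positive definite.

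We choose the degrees $5$ and $7$. Let $r$ be the homogeneous norm for the relevant weights. The quantities $u_0$, $P$ and $\partial_eP$ are $O(r^2)$, $O(r^5)$ and $O(r)$ near zero, where $\Lambda$ is comparable to $r^4$. They are $O(r^4)$, $O(r^7)$ and $O(r^5)$ at infinity, where $\Lambda$ is comparable to $r^8$. Hence, for some $C_1$,

$$
u_0^2+P^{4/5}+P^{8/7}\le C_1\Lambda,\qquad|\partial_eP|\le C_1(1+\Lambda)^{5/8}. \tag{18}
$$

For the lower bound we allow a much larger class of controllers.

***Assumption 3***: Every axis runs the same time-invariant controller, possibly dynamic, which is independent of $N$ and uses only that axis's error and velocity. The single-axis loop $\ddot e=u+w$ has a solution on $\mathbb R$ that is at rest for $t\le0$ and satisfies the following. For some $0<a<b$ and $w_*,u_*>0$, we have $|w|\le w_*$, $w=0$ outside $[0,a]$, and $|u|\ge u_*$ on $(a,b)$.

In words, the controller is still acting after some bounded push has ended.

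***Theorem 4***. Let Assumption 1 hold with $\delta>0$, and let $\|\Psi\|\le\rho$.

(a) If $q\ge4/3$, there are $K_0,c>0$, independent of $N$ and $\delta$, such that the controller (17) with $K\ge K_0/(1-\delta)$ has tracking time at most $(12+\ln N)/c$. For fixed $K$, this controller satisfies Assumption 3.

(b) Every controller satisfying Assumption 3 has tracking time at least

$$
\frac{(b-a)\ln N}{\ln\big(1+w_*^2/(\delta u_*)^2\big)}-C,
$$

where $C$ is independent of $N$. This holds even with $\Psi=0$.

***Proof***. (a) The closed loop satisfies $\dot e_i=\nu_i+\sigma_i$ and

$$
\dot\sigma=-K(I+\Delta)v+\Delta u_0+\Psi .
$$

Let $P_i$ and $\Lambda_i$ denote the values at $(e_i,\nu_i)$. If $\sigma_i\ne0$, then $1+|\sigma_i|^{8/3}$ is at most a constant times $v_i^2$. By (18) and Young's inequality,

$$
\dot P_i=-\Lambda_i+\sigma_i\,\partial_eP_i\le-\tfrac34\Lambda_i+C_2v_i^2\,\mathbf 1_{\sigma_i\ne0}.
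$$

If $\sigma\ne0$, then $\rho\le\|v\|$, and (18) also gives

$$
\dot V\le-\big(K(1-\delta)-1\big)\|v\|^2+\|v\|\|u_0\|\le-\big(K(1-\delta)-1-C_1\big)\|v\|^2+\tfrac14\sum_i\Lambda_i .
$$

On $\{\sigma=0\}$ we have $\dot V=0$. Take $K_0=2+C_1+C_2$, and put $E_i=U(\sigma_i)+P_i$ and $E=\sum_iE_i$. In both cases,

$$
\dot E\le-\tfrac12\sum_i\Lambda_i-\sum_{\sigma_i\ne0}v_i^2 .
$$

Since $2q\ge\frac87(q+1)$, the function $\phi^2$ dominates a positive multiple of $U^{4/5}+U^{8/7}$. Together with (18), this gives

$$
\dot E\le-c\sum_i\big(E_i^{4/5}+E_i^{8/7}\big)\le-c\max\big\{E^{4/5},\ E,\ N^{-1/7}E^{8/7}\big\}.
$$

So $E$ falls to $N$ within time $7/c$, from $N$ to $1$ within $(\ln N)/c$, and from $1$ to $0$ within $5/c$.

To verify Assumption 3, apply $w=Kk_0+1$ on a short interval $[0,a]$ to an axis at rest. Then $\sigma>0$ on $(0,b)$ for some $b>a$. If $a$ and $b$ are small, then $|u_0|\le Kk_0/2$ there, so $|u|\ge Kk_0/2$ on $(a,b)$. The estimate for $E$ extends this solution to all later times.

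(b) Let $\lambda=(b-a)^{-1}\ln\big(1+w_*^2/(\delta u_*)^2\big)$. Shift the response in Assumption 3 so that the time $b$ becomes $0$. It then satisfies $\delta^2u^2-w^2\ge g$, where

$$
g=\delta^2u_*^2\,\mathbf 1_{(a-b,\,0)}-w_*^2\,\mathbf 1_{[-b,\,a-b]} .
$$

The choice of $\lambda$ gives $\lambda\int g(s)e^{\lambda s}ds=w_*^2e^{-\lambda b}>0$.

Choose $n_0$ so large that $n_0w_*^2e^{-\lambda b}\ge\operatorname{Var}g$ and that the interval $(n_0e^{-\lambda(b-a)},n_0)$ contains an integer $k$. For $N>n_0$, let axis $i$ follow the response delayed by the time $t_i$ of Lemma 3. That lemma gives $\|w\|\le\delta\|u\|$ on $[0,\bar t]$, where $\bar t=\lambda^{-1}\ln(N/n_0)$. These trajectories therefore solve (2) with $\Psi=0$ and $\Delta=wu^T/\|u\|^2$, taken as zero if $u=0$.

Since $\bar t-t_k\in(a-b,0)$, we have $|\ddot e_k|\ge u_*$ just before $\bar t$. The tracking time is thus at least $\bar t$. The constant $C=\lambda^{-1}\ln n_0$ also covers $N\le n_0$. ∎

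**Remark 7.** The logarithm is the cost of treating the axes separately. For the centralized law $v=\phi(\|\sigma\|)\sigma/\|\sigma\|$, of the type used in [6], Assumptions 1 and 2 give $\frac{d}{dt}\|\sigma\|\le-\kappa\phi(\|\sigma\|)$. Its reaching time is at most $T_0/\kappa$ for every $N$.

## 4 Example and results

We evaluate the bounds for the gains of [1], namely $k_3=20$, $k_4=50$, $p=5/7$ and $q=5/3$. No simulation is involved. Let $\bar k=k_3^{0.7}k_4^{0.3}\approx26.33$. Discarding $k_0$ and using $U(x)\le x\phi(x)$, we have

$$
T_0\le\frac{\pi}{(q-p)\,\bar k\sin(0.3\pi)}<0.155,\qquad
\tau\le\max_{x>0}\frac{x}{k_3x^p+k_4x^q}=\frac{0.7^{0.7}\,0.3^{0.3}}{\bar k}<0.0207 .
$$

The first expression is the scalar settling time of [5]. Table 1 compares (1), which is approximately $0.193+0.0238N^{1/3}$, with the numerator of (7). The last row must be divided by $\kappa$, and it then covers every admissible inertia mismatch.

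**Table 1.** Reaching-time bounds in seconds.

| $N$ | $2$ | $6$ | $10^2$ | $10^4$ | $10^6$ |
|---|---|---|---|---|---|
| Bound (1), known inertia | 0.223 | 0.236 | 0.304 | 0.706 | 2.574 |
| $0.155+0.0207\ln N$ | 0.170 | 0.193 | 0.251 | 0.346 | 0.441 |

For a single arm the numerical difference is modest, and the main gain is that the guarantee survives a model error. The different growth rates matter when many axes are coupled.

## 5 Conclusions

In this paper, the dependence of the reaching time of [1] on the number of axes has been determined under a norm-bounded inertia mismatch and a dominated lumped disturbance. The power of $N$ can be reduced to $\ln N$, and for fixed nonzero mismatch it cannot be reduced further. The coefficient is exact for time-varying mismatch, and constant symmetric mismatch attains the limiting staircase. For tracking, the same order is optimal among the per-axis controllers of Assumption 3.

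Two questions remain open. The exact coefficient for constant mismatch at fixed $\delta$ has only been bracketed. Also, Theorems 1–3 do not cover the nonsingular surface of [1], whose reaching dynamics carry a state-dependent factor that can vanish.
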